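# The Log-Log Price of an Unknown Input Matrix in Adaptive Cheap Control of Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine, up to a bounded remainder, the optimal expected regret of adaptive cheap control for square minimum phase systems of relative degree one with Gaussian noise. With $n$ states, $m$ inputs and optimal cost $\kappa$ per stage, it equals $\kappa(n\ln T+m\ln\ln T)+O(1)$. The second term disappears if the input matrix is known. The lower bound holds for every policy at almost every system. It is attained at every system by a least squares policy that uses no stabilizing controller, parameter bounds, horizon or probing signal. The new term arises because a good policy cannot avoid identifying the input matrix, and must pay for this information. We also give the corresponding formula for tracking.**

## I. Introduction

This paper asks how much an adaptive controller pays for parameters that it does not need. Ziemann and Sandberg [1] treat the regret $R_T$ of an adaptive linear quadratic regulator (LQR) as a sum of estimation errors and apply the Cramér-Rao inequality. For cheap control, with $B=Q=I$, $R=0$ and noise covariance $\Sigma$, they arrive at the value $n\operatorname{tr}\Sigma\,\ln T$, in agreement with Lai [2]. Their bound is built from the pseudoinverse of the Fisher information per sample. Directions in which information grows sublinearly therefore contribute nothing to it.

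Such directions are present whenever $A$ and $B$ are both unknown, since optimal feedback $u_t=Kx_t$ reveals only $A+BK$. In cheap control they appear harmless, because moving along them does not change $K$. We show that they nevertheless have a cost, which is unbounded and can be computed exactly. With $\kappa=\operatorname{tr}(Q\Sigma)$, the optimal regret is

$$R_T=\begin{cases}\kappa\, n\ln T+O(1), & B\text{ known},\\ \kappa\,(n\ln T+m\ln\ln T)+O(1), & B\text{ unknown}.\end{cases}$$

Knowing $B$ to any fixed positive accuracy does not reduce the coefficient of $\ln\ln T$.

Two facts produce this law. First, regret is essentially $\kappa$ times the log-determinant of all the information collected, whether useful or not. Second, the unavoidable errors in learning $K$ excite the system, and give information of order $\ln T$ in each of the $m$ remaining regressor directions. A reference signal $(r_t)$ supplies further excitation, which must also be paid for. The general result, contained in Theorems 4.1 and 4.5, is

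$$R_T=\kappa\Big[n\ln T+\ln\det\Big(I_m\ln T+\sum_{t<T}r_tr_t^\top\Big)\Big]+O(1).$$

The precise setting is given in Section II and summarized as Problem 1.

### A. Related Work

With a positive definite input penalty and unknown $(A,B)$, the minimax regret is in general of order $\sqrt T$ [3], [4]. Polylogarithmic or logarithmic regret is possible when $B$ is known [5], [6], and Liu [7] characterizes the local boundary between the two regimes.

For minimum variance control, almost sure first-order logarithmic laws go back to Lai [2], Lai and Wei [8] and Guo [9]. In expectation, Singh et al. [10] obtain $O(\ln T)$ regret for scalar ARX models with bounded noise, and $O(\ln^3T)$ with sub-Gaussian noise. Vignola, Zeilinger and Lee [11] prove an $O(\ln^2T)$ bound for LQR with $Q\succ0$ and singular input penalty whenever the invisible directions do not affect the controller. They assume a stabilizing gain, parameter bounds and a known horizon. We are not aware of an earlier result that identifies a second-order term.

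It is known that particular algorithms excite themselves at a logarithmic rate. Lai and Robbins [12] showed this for slope estimation in stochastic approximation, and Liu [13] studies it for the least squares self-tuning regulator with unknown input gain. We need, and prove, that it happens for *every* policy of logarithmic regret.

Several of our tools are borrowed. Comparison with a Bayesian mixture is the method behind almost-everywhere lower bounds in universal coding [14], [15]. The link between least squares prediction errors and log-determinants is classical [16], [17]. Moving an estimate along its covariance to avoid singular models is due to Lozano and Zhao [18], and our count of large errors is in the spirit of Guo and Chen [19].

## II. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0,\qquad y_t=Hx_t,\tag{1}$$

with observed state $x_t\in\mathbb R^n$ and with $u_t,y_t\in\mathbb R^m$. The $w_t$ are independent $N(0,\Sigma)$ vectors, $H$ is known, and $\Omega=H\Sigma H^\top\succ0$. The cost of stage $t$ is $|y_{t+1}-r_t|^2$, where $(r_t)$ is a known, bounded, deterministic sequence. For $r=0$ this is the LQR with $Q=H^\top H$ and $R=0$. After rotating the output we may assume $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Put $\kappa=\operatorname{tr}\Omega$.

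Let $d=n+m$, $z_t=(x_t,u_t)\in\mathbb R^d$, $v_t=Hw_t$ and
$$\theta=[F\;\;G]=[HA\;\;HB].$$
Define $H^\sharp=\Sigma H^\top\Omega^{-1}$, $N=(I-H^\sharp H)[A\;\,B]$ and $w_t'=(I-H^\sharp H)w_t$. Then $w'_t$ is independent of $v_t$, and (1) becomes

$$y_{t+1}=\theta z_t+v_{t+1},\qquad x_{t+1}=H^\sharp y_{t+1}+Nz_t+w'_{t+1}.\tag{2}$$

We fix $N$ and take $\theta$ as the parameter. Our lower bound allows the policy to know $N$ and $\Sigma$, while our policy uses neither. The results therefore also cover a completely unknown pair $(A,B)$.

Let $\Theta$ be the open set of $\theta$ for which $G$ is invertible, $L=A-BG^{-1}F$ has spectral radius less than one, and $(L,\Sigma^{1/2})$ is controllable. The last condition is automatic if $\Sigma\succ0$. If $m=n$, then $\Theta$ consists of all systems with invertible $B$.

### A. Background and Notation

A policy chooses $u_t$ as a measurable function of $x_0,\dots,x_t$, the past inputs and an independent random seed. It induces a law $\mathbf P_\theta$ for every $\theta\in\mathbb R^{m\times d}$. By (2), likelihood ratios between these laws on finite horizons involve only the Gaussian densities of the outputs.

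Fix a compact axis-parallel cube $U\subset\Theta$ with nonempty interior. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $U,N,H,\Sigma$ and $(r_t)$, but not on time, on $\theta\in U$ or on the policy. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For any policy, define the least squares quantities

$$V_t=I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t=[\hat F_t\;\;\hat G_t]=\sum_{s<t}y_{s+1}z_s^\top V_t^{-1},$$

$$h_t=z_t^\top V_t^{-1}z_t,\qquad W_t=\|(\hat\theta_t-\theta)V_t^{1/2}\|_F^2 .$$

Then $\det V_{t+1}=(1+h_t)\det V_t$, and

$$W_t=\operatorname{tr}(Z_tV_t^{-1}Z_t^\top),\qquad Z_t=\sum_{s<t}v_{s+1}z_s^\top-\theta.\tag{3}$$

We often use Ville's inequality: a nonnegative supermartingale $(X_t)$ with $X_0=1$ satisfies $\mathbf P(\sup_tX_t\ge s)\le1/s$. In particular, $\ln\sup_tX_t$ is nonnegative and has mean at most one.

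### B. Regret and Information

Let $e_t=\theta z_t-r_t$ and $\mathcal R_T=\sum_{t<T}|e_t|^2$. Since $y_{t+1}-r_t=e_t+v_{t+1}$, an oracle that knows $\theta$ sets $e_t=0$ and pays $\kappa$ per stage. The regret is thus

$$R_T(\theta)=\sum_{t<T}\mathbf E_\theta|y_{t+1}-r_t|^2-\kappa T=\mathbf E_\theta\mathcal R_T .$$

Write $M_T=\sum_{t<T}r_tr_t^\top$ and, for $T\ge4$,

$$D_T=\operatorname{diag}\big(TI_n,\;I_m\ln T+M_T\big),\qquad \Phi_T=\ln\det D_T.$$

Note that $0\le\Phi_T\le C\ln T$. For the upper bound only, we exclude references with isolated spikes.

*Definition 2.1:* A bounded reference is regular if $r_t^\top(I+M_t)^{-1}r_t=O(t^{-\eta})$ for some $\eta\in(0,1]$.

The zero reference, periodic references and references $r_t=(t+1)^{-\delta}r_0$ with $\delta\ge0$ are regular with $\eta=1$.

*Problem 1:* Determine the optimal regret up to a bounded remainder, with and without knowledge of the input matrix.

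## III. Regret Analysis by Coding and Excitation

### A. Coding

We first show that every policy pays for the information it collects. Put
$$Y_T=\mathcal R_T+2\sum_{t<T}e_t^\top v_{t+1}.$$
Whenever $R_T(\theta)$ is finite, it equals $\mathbf E_\theta Y_T$.

*Lemma 3.1 (Information Costs Regret):* For every policy there are random variables $\chi_\theta\ge0$ with $\int_U\mathbf E_\theta\chi_\theta\,d\theta\le C$ such that, $\mathbf P_\theta$-almost surely for all $T$,

$$Y_T\ge\max\{\kappa\ln\det V_T-W_T,\;\mathcal R_T/2\}-\chi_\theta .\tag{4}$$

*Proof:* Fix an output coordinate $i$. Let $\theta_i$ be row $i$ of $\theta$, and let $Y_{T,i}$ and $W_{T,i}$ be the contributions of this coordinate to $Y_T$ and $W_T$. We introduce two laws that do not depend on $\theta_i$. Under $\mathbf P^i$, output equation $i$ in (2) is replaced by $y_{t+1,i}=r_{t,i}+v_{t+1,i}$. Under $\bar{\mathbf P}^i$, row $i$ is first drawn from $N(0,\sigma_i^2I_d)$. The other rows are unchanged in both cases.

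On the history up to time $T$,

$$2\sigma_i^2\ln\frac{d\mathbf P_\theta}{d\mathbf P^i}=Y_{T,i},\qquad 2\sigma_i^2\ln\frac{d\mathbf P_\theta}{d\bar{\mathbf P}^i}=\sigma_i^2\ln\det V_T+|\theta_i|^2-W_{T,i}.$$

The first identity is immediate, and the second follows by completing the square in the Gaussian integral. Subtracting gives

$$Y_{T,i}\ge\sigma_i^2\ln\det V_T-W_{T,i}-2\sigma_i^2\ln\sup_tX_t^i,$$

where $X^i_t$ is the density of $\mathbf P^i$ with respect to $\bar{\mathbf P}^i$ up to time $t$.

The process $X^i$ is a $\bar{\mathbf P}^i$-martingale starting at one. Hence the average of $\mathbf E_\theta\ln\sup_tX^i_t$ over $\theta_i\sim N(0,\sigma_i^2I)$ is at most one. The integrand is nonnegative and the Gaussian density is bounded below on compact sets, so its integral over $U$ is at most $C$. Summing over $i$ proves the first bound in (4).

For the second, let $\sigma^2=\max_i\sigma_i^2$. The process
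$$\exp\Big(-\frac1{2\sigma^2}\sum_{t<T}e_t^\top v_{t+1}-\frac{\mathcal R_T}{8\sigma^2}\Big)=\exp\Big(\frac{\mathcal R_T/2-Y_T}{4\sigma^2}\Big)$$
is a $\mathbf P_\theta$-supermartingale. Thus $\sup_T(\mathcal R_T/2-Y_T)$ has mean at most $4\sigma^2$. ■

### B. Excitation

We next bound $V_T$ from below. Every policy satisfies

$$x_{t+1}=Lx_t+BG^{-1}(r_t+e_t)+w_{t+1}.\tag{5}$$

Let $\tilde x_t$ be the oracle state, which solves (5) with $e=0$ and the same noise. Define

$$J=\begin{bmatrix}I&0\\F&G\end{bmatrix},\qquad \zeta_t=Jz_t=(x_t,\,r_t+e_t),\qquad\tilde\zeta_t=(\tilde x_t,\,r_t).$$

On $U$, the matrices $J$ and $J^{-1}$ are bounded and $\|L^k\|\le Ce^{-ck}$. Young's convolution inequality gives

$$\sum_{s<t}|\zeta_s-\tilde\zeta_s|^2\le C\mathcal R_t.\tag{6}$$

Since $\mathbf E_\theta|\tilde x_s|^2\le C$, it follows that

$$\mathbf E_\theta JV_TJ^\top\preceq C\big(D_T+R_T(\theta)I\big).\tag{7}$$

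*Lemma 3.2 (Oracle Excitation):* For $t\ge1$ there are events $\mathcal G_t$ with $\mathbf P_\theta(\mathcal G_t^c)\le Ce^{-ct}$ on which

$$\sum_{s<t}|\tilde x_s|^2\le Ct,\qquad\sum_{s<t}\tilde\zeta_s\tilde\zeta_s^\top\succeq c\operatorname{diag}(tI_n,M_t).$$

*Proof:* Let $\mathsf X$ and $\mathsf R$ be the matrices with rows $\tilde x_s^\top$ and $r_s^\top$, $s<t$. Put $\Xi=\mathsf X-\mathbf E\mathsf X$, and let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf E\mathsf X$ and $\mathsf R$.

By stability, the Gaussian matrix $\Xi$ has covariance operator of norm at most $C$. By controllability, $\mathbf E\,\Xi^\top\Xi\succeq c(t-n)I$. As $I-\Pi$ has rank at most $d$, we get $\mathbf E\,\Xi^\top\Pi\Xi\succeq(ct-C)I$.

Each entry of $\Xi^\top\Xi$ and $\Xi^\top\Pi\Xi$ is a quadratic form in standard Gaussians, of norm at most $C$ and rank at most $2t$. By the Hanson-Wright inequality [20], for fixed $\epsilon>0$ it lies within $\epsilon t$ of its mean except with probability $2e^{-c_\epsilon t}$. So, outside an event of probability $Ce^{-ct}$, we have $\|\mathsf X\|_F^2\le Ct$ and $|\Pi\mathsf X\alpha|^2\ge ct|\alpha|^2$ for all $\alpha$.

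In that case $\nu=|\mathsf X\alpha+\mathsf R\beta|$ satisfies $\nu^2\ge ct|\alpha|^2$. Also $|\mathsf R\beta|\le\nu+C\sqrt t\,|\alpha|\le C\nu$. These two inequalities give the claim. ■

When $r=0$, the oracle has $\theta z_t=0$ and leaves $m$ directions unexcited. An adaptive policy cannot imitate it. If $a^\top\theta z_t$ stays very small, then $a^\top y_{t+1}$ is nearly pure noise. The data then say too little about $a^\top\theta$ for the policy to keep $a^\top\theta z_t$ small. The next lemma makes this precise.

*Lemma 3.3 (No Silent Direction):* Let $c_1=\min_i\sigma_i^2/8$. For a unit vector $a\in\mathbb R^m$ and an integer $\tau\ge2$, let

$$\mathcal D_a=\Big\{\sum_{t<\tau}(a^\top\theta z_t)^2\le c_1\ln\tau,\quad\sum_{t<\tau}|z_t|^2\ge\sqrt\tau\Big\}.$$

For every policy, $\int_U\mathbf P_\theta(\mathcal D_a)\,d\theta\le C\tau^{-1/64}$, uniformly in $a$.

*Proof:* Put $s^2=a^\top\Omega a$, $\phi=\theta^\top a$ and $\theta^a=\theta-\Omega a\phi^\top/s^2$. The map $\theta\mapsto(\theta^a,\phi)$ is a linear bijection onto $\{\vartheta:a^\top\vartheta=0\}\times\mathbb R^d$. It and its inverse are bounded uniformly in $a$. Up to time $\tau$,

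$$\ln\frac{d\mathbf P_\theta}{d\mathbf P_{\theta^a}}=\mathsf M+\frac{\mathsf V}2,\qquad \mathsf M=\sum_{t<\tau}\frac{(\phi^\top z_t)(a^\top v_{t+1})}{s^2},\qquad\mathsf V=\sum_{t<\tau}\frac{(\phi^\top z_t)^2}{s^2}.$$

On $\mathcal D_a$ we have $\mathsf V\le\frac18\ln\tau$. Since $\mathbf E_\theta e^{\mathsf M/2-\mathsf V/8}=1$, the part of $\mathcal D_a$ where $\mathsf M>\frac1{16}\ln\tau$ has probability at most $\tau^{-1/64}$. On the remaining part the likelihood ratio is at most $\tau^{1/8}$. Therefore

$$\mathbf P_\theta(\mathcal D_a)\le\tau^{-1/64}+\tau^{1/8}\,\mathbf P_{\theta^a}(\mathcal D_a).\tag{8}$$

Now hold $\theta^a$ fixed and integrate over $\phi$, which enters the last probability only through the event. For a trajectory with $\sum_{t<\tau}|z_t|^2\ge\sqrt\tau$, the matrix $\sum_{t<\tau}z_tz_t^\top$ has an eigenvalue of at least $\sqrt\tau/d$. The vectors $\phi$ for which this trajectory belongs to $\mathcal D_a$ thus lie in a slab of width $C\tau^{-1/4}\sqrt{\ln\tau}$. Both $\phi$ and $\theta^a$ range over bounded sets. By Fubini's theorem, the last term of (8) has integral at most $C\tau^{-1/8}\sqrt{\ln\tau}$. ■

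*Lemma 3.4 (Forced Excitation):* For every $C_0>0$ there is $c_0>0$ such that, for every policy, the events

$$\mathcal B_T=\{\mathcal R_T\le C_0\ln T,\;\;JV_TJ^\top\not\succeq c_0D_T\},\qquad\mathcal B^k=\bigcup_{4^k\le T<4^{k+1}}\mathcal B_T$$

satisfy $\int_U\mathbf P_\theta(\mathcal B^k)\,d\theta\le C2^{-k/64}$ for $k\ge1$. Here $C$ may depend on $C_0$.

*Proof:* It suffices to treat large $k$. Let $\tau=2^k$, $C_1=4C_0$ and $\tau^2\le T<4\tau^2$. Suppose that $\mathcal G_\tau$ and $\mathcal G_T$ hold and that $\mathcal R_T\le C_0\ln T$. Then $\mathcal R_\tau\le C_1\ln\tau$, and (6) gives
$$\sqrt\tau\le\sum_{t<\tau}|x_t|^2\le C\tau.$$

We first extend Lemma 3.3 to all directions at once. Define a random seminorm and a deterministic norm by

$$\varrho(a)^2=\sum_{t<\tau}(a^\top\theta z_t)^2,\qquad\|a\|_*^2=|a|^2\ln\tau+a^\top M_\tau a .$$

Since $\theta z_t=r_t+e_t$,
$$\big|\varrho(a)-(a^\top M_\tau a)^{1/2}\big|\le|a|\sqrt{C_1\ln\tau}.$$
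In particular $\varrho\le C_2\|\cdot\|_*$, where $C_2=1+\sqrt{C_1}$. Moreover, $\varrho(a)^2\ge c_1\ln\tau$ for every unit vector with $a^\top M_\tau a\ge(\sqrt{C_1}+\sqrt{c_1})^2\ln\tau$.

The remaining unit vectors form a set of $\|\cdot\|_*$-radius at most $C\sqrt{\ln\tau}$. By volume comparison, this set contains a net $\mathcal N$ of at most $C$ points with $\|\cdot\|_*$-mesh $\sqrt{c_1\ln\tau}/(2C_2)$. The net is deterministic and depends on neither $\theta$ nor the choice of $T$. If none of the events $\mathcal D_a$, $a\in\mathcal N$, occurs, then

$$\varrho(\beta)^2\ge\tfrac14c_1|\beta|^2\ln\tau\qquad\text{for all }\beta\in\mathbb R^m.\tag{9}$$

Assume (9), and put $\nu^2=\sum_{t<T}(\alpha^\top x_t+\beta^\top\theta z_t)^2$. The first $\tau$ terms of this sum give

$$|\beta|^2\ln T\le C\varrho(\beta)^2\le C\nu^2+C\tau|\alpha|^2.$$

The full sum, together with (6) and Lemma 3.2, gives

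$$T|\alpha|^2+\beta^\top M_T\beta\le C\nu^2+C(|\alpha|^2+|\beta|^2)\ln T .$$

Combining the two yields

$$T|\alpha|^2+\beta^\top M_T\beta+|\beta|^2\ln T\le C\nu^2+C(\tau+\ln T)|\alpha|^2.$$

Since $\tau\le\sqrt T$, the last term can be absorbed on the left. Thus $JV_TJ^\top\succeq c_0D_T$ for a suitable $c_0$.

We have shown that $\mathcal B^k$ is covered by $\mathcal G_\tau^c$, the events $\mathcal G_T^c$ with $T\ge\tau^2$, and the events $\mathcal D_a$ with $a\in\mathcal N$. Lemmas 3.2 and 3.3 finish the proof. ■

## IV. Fundamental Limitations

### A. The Lower Bound

*Theorem 4.1:* Let the reference be bounded. For every policy there is a function $\psi\ge0$ with $\int_U\psi(\theta)\,d\theta\le C$ such that

$$R_T(\theta)\ge\kappa\Phi_T-\psi(\theta)\qquad\text{for all }\theta\in U\text{ and }T\ge4 .$$

In particular, $\inf_T\,[R_T(\theta)-\kappa\Phi_T]>-\infty$ for almost every $\theta\in\Theta$.

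*Proof:* Choose $C_0$ with $2\kappa\Phi_T\le C_0\ln T$ for all $T\ge4$, and take $c_0$ from Lemma 3.4. Fix $\theta$ and $T$. We may assume $R_T(\theta)\le\kappa\Phi_T$. Then (7) gives $\mathbf E_\theta JV_TJ^\top\preceq CD_T$. By orthogonality of martingale increments,
$$\mathbf E_\theta Z_T^\top Z_T=\theta^\top\theta+\kappa(\mathbf E_\theta V_T-I).$$
Hence

$$\bar W_T=c_0^{-1}\operatorname{tr}(Z_TJ^\top D_T^{-1}JZ_T^\top)\quad\text{satisfies}\quad\mathbf E_\theta\bar W_T\le C.\tag{10}$$

Outside $\mathcal B_T$, either $\mathcal R_T/2\ge\kappa\Phi_T$ or $JV_TJ^\top\succeq c_0D_T$. In the second case $\ln\det V_T\ge\Phi_T-C$, and $W_T\le\bar W_T$ by (3). On $\mathcal B_T$ the maximum in (4) is still nonnegative. In all cases, therefore,

$$Y_T\ge\kappa\Phi_T\mathbf 1_{\mathcal B_T^c}-C-\bar W_T-\chi_\theta .$$

Taking expectations proves the inequality with

$$\psi(\theta)=C+\mathbf E_\theta\chi_\theta+C\sum_{k\ge1}k\,\mathbf P_\theta(\mathcal B^k).$$

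Lemmas 3.1 and 3.4 bound the integral of $\psi$. The last assertion follows because countably many cubes cover $\Theta$. ■

The exceptional set cannot be removed, since a policy may guess $\theta$ correctly. The proof also shows that good control forces identification.

*Corollary 4.2:* For every policy and almost every $\theta\in\Theta$, if $R_T(\theta)=O(\ln T)$, then $\|\hat\theta_T-\theta\|=O_{\mathbf P}((\ln T)^{-1/2})$.

*Proof:* By Lemma 3.4, for almost every $\theta$ we have $\mathbf P_\theta(\mathcal B_T)\to0$ for every integer $C_0$. By Markov's inequality, $\mathbf P_\theta(\mathcal R_T>C_0\ln T)$ is uniformly small when $C_0$ is large. Outside these two events, $\|\hat\theta_T-\theta\|^2\le C\bar W_T/\ln T$. Finally, $\bar W_T$ has bounded mean, as in (10). ■

### B. A Matching Policy

We use certainty equivalence, with a small correction that keeps the estimate of $G$ invertible. Let

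$$\ell_t=\ln(t+3),\qquad\epsilon_t=\ell_t^{-3},\qquad E=[0\;\;I_m]^\top\in\mathbb R^{d\times m},\qquad S_t=E^\top V_t^{-1}E.$$

Take a measurable polar decomposition $\hat G_tS_t^{-1/2}=O_tP_t$, with $O_t$ orthogonal and $P_t\succeq0$. The policy is

$$\check\theta_t=[\check F_t\;\;\check G_t]=\hat\theta_t+\epsilon_tO_tS_t^{-1/2}E^\top V_t^{-1},\qquad u_t=\check G_t^{-1}(r_t-\check F_tx_t).\tag{11}$$

The matrix $V_t^{-1/2}ES_t^{-1/2}$ has orthonormal columns, and $\check G_tS_t^{-1/2}=O_t(P_t+\epsilon_tI)$. Consequently

$$\|(\check\theta_t-\hat\theta_t)V_t^{1/2}\|=\epsilon_t,\qquad\|(\check G_tS_t^{-1/2})^{-1}\|\le\epsilon_t^{-1},\qquad e_t=(\theta-\check\theta_t)z_t.\tag{12}$$

For $r=0$ the policy is linear in the state.

We collect the probabilistic estimates in one random variable. The self-normalized inequality [21, Theorem 1] states that, with probability at least $1-\delta$, for all $t$,
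$$\Big|V_t^{-1/2}\sum_{s<t}v_{s+1,i}z_s\Big|^2\le\sigma_i^2\big(\ln\det V_t+2\ln(1/\delta)\big).$$
Combine this with (3), Gaussian tail bounds and Lemma 3.2. We obtain $\omega\ge1$ with $\mathbf P_\theta(\omega>s)\le Ce^{-cs}$ such that $\mathcal G_t$ holds for all $t\ge\omega$ and, for all $t$,

$$W_t\le C(\omega+\ln\det V_t),\qquad|w_t|\le\Lambda_t:=\omega+\ell_t.\tag{13}$$

As $\Lambda_t\ge2$, constants can be absorbed into powers of $\Lambda_t$. Put $q_t=h_t/(1+h_t)$, so that $\sum_{s<t}q_s\le\ln\det V_t$.

*Lemma 4.3 (Stability):* Under (11), for all $t$,

$$W_t+\ln\det V_{t+1}\le C\Lambda_t,\qquad|z_t|+\|\check G_t^{-1}\|+\mathcal R_t\le\Lambda_t^C .$$

*Proof:* Fix $t$, and let $s$ range over $0,\dots,t$. Define
$$\mu_s=\max\{1,|e_0|,\dots,|e_{s-1}|\},\qquad\mu=\mu_{t+1},\qquad\lambda=\Lambda_t+\ln\mu.$$
By (5) and (13), $|x_s|\le C(\Lambda_t+\mu_s)$. Since $z_s=J^{-1}(x_s,r_s+e_s)$, also $|z_s|\le C(\Lambda_t+\mu)$. Hence $\ln\det V_{t+1}\le C\lambda$ and $W_s\le C\lambda$, and (12) gives
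$$\|(\check\theta_s-\theta)V_s^{1/2}\|\le C\sqrt\lambda.$$

It follows that $|e_s|^2\le C\lambda h_s$, that $\|\check F_s\|\le C\sqrt\lambda$, and that $\|(\check G_s-G)S_s^{-1/2}\|\le C\sqrt\lambda$. The identity

$$G\check G_s^{-1}=I-(\check G_s-G)S_s^{-1/2}\,(\check G_sS_s^{-1/2})^{-1}$$

now yields $\|\check G_s^{-1}\|\le C\lambda^{7/2}$, and so $|u_s|\le C\lambda^5\mu_s$. Thus, for a suitable $\gamma=C\lambda^5\ge2$,

$$\mu_{s+1}\le\gamma\mu_s,\qquad|e_s|^2\le\gamma h_s,\qquad|z_s|\le\gamma\mu.\tag{14}$$

Let $k=8d+1$ and suppose that $\mu>\gamma^{2k}$. The sequence $\max\{\mu_s,\sqrt\mu\}$ climbs from $\sqrt\mu$ to $\mu$, by a factor of at most $\gamma$ per step. There is therefore a set $\mathcal S$ of $k$ times at which $|e_s|>\sqrt\mu$. At these times $h_s\ge\mu/\gamma\ge\sqrt\mu$. Deleting regressors from $V_s$ can only increase $h_s$, so

$$\mu^{k/2}\le\prod_{s\in\mathcal S}(1+h_s)\le\det\Big(I+\sum_{s\in\mathcal S}z_sz_s^\top\Big)\le(1+k\gamma^2\mu^2)^d\le\mu^{4d}.$$

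This contradicts the choice of $k$.

Hence $\mu\le C(\Lambda_t+\ln\mu)^{10k}$, which implies $\mu\le\Lambda_t^C$ and $\lambda\le C\Lambda_t$. This proves every bound except the one on $\mathcal R_t$. For that bound, use $h_s\le|z_s|^2\le\Lambda_t^C$ to get
$$\mathcal R_t\le C\Lambda_t\sum_{s<t}(1+h_s)q_s\le\Lambda_t^C .\qquad■$$

*Lemma 4.4 (Vanishing Leverage):* Under (11), if the reference is regular, then $h_t\le\Lambda_t^C(t+1)^{-\eta}$ for all $t$.

*Proof:* For $t<\omega$, this follows from $h_t\le|z_t|^2$ and $t+1\le\Lambda_t$. For $t\ge\omega$, Lemmas 3.2 and 4.3, together with (6) and $V_t\succeq I$, give

$$\operatorname{diag}(tI_n,\,I_m+M_t)\preceq\Lambda_t^C\,JV_tJ^\top .$$

Let $z^\circ=(x_t,u^\circ)=J^{-1}(x_t,r_t)$, so that $u^\circ$ is the oracle's input at the current state. By regularity and Lemma 4.3,
$$h^\circ:=(z^\circ)^\top V_t^{-1}z^\circ\le\Lambda_t^C(t+1)^{-\eta}.$$
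Since $\check\theta_tz_t=r_t=\theta z^\circ$, we have $\check G_t(u_t-u^\circ)=(\theta-\check\theta_t)z^\circ$. Lemma 4.3 and (12) then give $|u_t-u^\circ|^2\le\Lambda_t^Ch^\circ$. Finally, $h_t\le2h^\circ+2|u_t-u^\circ|^2$. ■

*Theorem 4.5:* If the reference is regular, the policy (11) satisfies

$$R_T(\theta)\le\kappa\Phi_T+C\qquad\text{for all }\theta\in U\text{ and }T\ge4.$$

The policy does not depend on $U$, so $R_T(\theta)\le\kappa\Phi_T+O(1)$ at every $\theta\in\Theta$. Moreover, the minimax regret over $U$ is $\kappa\Phi_T+O(1)$, whether or not the horizon is known.

*Proof:* By Lemma 4.3, all the random variables below are integrable. Let $g_t=(\theta-\hat\theta_t)z_t$, and consider the least squares objective
$$\vartheta\mapsto\|\vartheta\|_F^2+\sum_{s<t}|y_{s+1}-\vartheta z_s|^2.$$
Its value at $\theta$ exceeds its minimum by $W_t$. A new observation increases the value at $\theta$ by $|v_{t+1}|^2$ and the minimum by $|g_t+v_{t+1}|^2/(1+h_t)$. Therefore

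$$\mathbf E_\theta W_{t+1}-\mathbf E_\theta W_t=\mathbf E_\theta\Big[\kappa q_t-\frac{|g_t|^2}{1+h_t}\Big].$$

Summing over $t$ gives

$$\mathbf E_\theta\sum_{t<T}\frac{|g_t|^2}{1+h_t}\le\|\theta\|_F^2+\kappa\,\mathbf E_\theta\ln\det V_T.\tag{15}$$

We now show that the regret exceeds the left side of (15) by at most a constant. By (12), $|e_t-g_t|^2\le\epsilon_t^2h_t$, and so $|e_t|^2\le(1+\epsilon_t)|g_t|^2+2\epsilon_th_t$. Also $|g_t|^2\le W_th_t\le C\Lambda_th_t$ and $h_t=(1+h_t)q_t$. Thus

$$|e_t|^2-\frac{|g_t|^2}{1+h_t}\le C\Lambda_t(h_t+\epsilon_t)\,q_t\le C\omega^C\ell_t^{-2}q_t,$$

where the last step uses Lemma 4.4 and $\Lambda_t\le2\omega\ell_t$.

By Lemma 4.3, the $q_t$ with $2^j\le\ell_t<2^{j+1}$ sum to at most $C\omega2^j$. Hence $\sum_t\ell_t^{-2}q_t\le C\omega$. Since $\omega$ has bounded moments of every order, (15) yields

$$R_T(\theta)\le\kappa\,\mathbf E_\theta\ln\det V_T+C.\tag{16}$$

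We apply (16) twice. With Lemma 4.3 it first gives $R_T(\theta)\le C\ln T$. Inserting this in (7) gives $\mathbf E_\theta JV_TJ^\top\preceq CD_T$. By concavity of $\ln\det$, we get $\mathbf E_\theta\ln\det V_T\le\Phi_T+C$, and (16) proves the upper bound.

The minimax lower bound follows by averaging Theorem 4.1 over $U$, since the constant there does not depend on the policy. ■

### C. The Case with Known Input Matrix

*Theorem 4.6:* Fix $G$, and let $F$ range over a compact cube $U'$ with nonempty interior on which $[F\;\,G]\in\Theta$. If policies may depend on $G$, then for every bounded reference the bounds of Theorems 4.1 and 4.5 hold over $U'$ with $n\ln T$ in place of $\Phi_T$. The upper bound is attained by $u_t=G^{-1}(r_t-\hat F_tx_t)$, where $\hat F_t$ is the regularized least squares estimate from regressing $y_{s+1}-Gu_s$ on $x_s$.

*Proof:* Define $V_t,W_t,Z_t,h_t$ for this regression, with $(x_t,F)$ in place of $(z_t,\theta)$. Lemma 3.1 holds with the mixture taken over rows of $F$. The state components of (6) and Lemma 3.2 give

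$$\mathbf E_\theta V_T\preceq C(T+R_T(\theta))I,\qquad ct\,I\preceq V_t+C\mathcal R_tI\quad\text{on }\mathcal G_t.\tag{17}$$

In the proofs of the two theorems, take $J=I$ and $D_T=TI$. The first part of (17) replaces (7). The second shows that $\mathcal B_T\subset\mathcal G_T^c$ for small $c_0$ and large $T$, which replaces Lemma 3.4. The lower bound follows as before.

For the stated policy, $e_t=g_t$ and $|e_t|^2\le W_th_t\le W_t|x_t|^2$. So (14) holds, and with it Lemma 4.3. Then (17) gives $h_t\le\Lambda_t^C/(t+1)$, which replaces Lemma 4.4. The proof of Theorem 4.5 now applies. ■

*Example 4.7:* Take $m=n$, $Q=I$ and $r=0$, as in [1, Example 4.3]. If $B$ is known, the Cramér-Rao value $n\operatorname{tr}\Sigma\,\ln T$ is exact up to a constant. If $B$ is only known to lie in a neighborhood of $I$, however small, the optimal regret is

$$n\operatorname{tr}\Sigma\,(\ln T+\ln\ln T)+O(1).$$

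Thus no policy, biased or unbiased, stays within a constant of the Cramér-Rao value on a set of pairs $(A,B)$ of positive measure.

*Example 4.8:* Consider the scalar ARX model

$$y_{t+1}=\sum_{i=1}^pa_iy_{t+1-i}+\sum_{j=1}^qb_ju_{t+1-j}+v_{t+1},$$

with noise variance $\sigma^2$. Its state $(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})$ has dimension $n=p+q-1$, and $N$ encodes the shifts. Let $a(z)=\sum_i a_iz^{i-1}$ and $b(z)=\sum_jb_jz^{j-1}$. Suppose that $b$ has degree $q-1$, has no zeros in $|z|\le1$, and is coprime to $a$.

Then $\theta\in\Theta$. Indeed, a linear relation among the coordinates of the stationary optimal state would give $\alpha b=z\beta a$ for polynomials $\alpha,\beta$, not both zero, with $\deg\beta<q-1$. Coprimeness rules this out.

For a regular reference, the optimal regret is therefore

$$\sigma^2\Big[(p+q-1)\ln T+\ln\Big(\ln T+\sum_{t<T}r_t^2\Big)\Big]+O(1).$$

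For $r_t=(t+1)^{-\delta}$ with $0\le\delta<1/2$, this is $\sigma^2(p+q-2\delta)\ln T+O(1)$. For $\delta\ge1/2$, and for pure regulation, it is $\sigma^2[(p+q-1)\ln T+\ln\ln T]+O(1)$. The classical constants $p+q-1$ and $p+q$ of self-tuning control [8], [9] are the two ends of this scale.

## V. Discussion

In cheap control, each regressor direction costs $\kappa$ times the logarithm of the information acquired in it. A controller that needs only $K$ would do better by learning nothing else, but Lemma 3.4 shows that this is impossible. Its own regret of order $\ln T$ acts as a probing signal, and the logarithm of that regret returns as the term $m\ln\ln T$. For the same reason, a persistently exciting reference increases the regret, and deliberate probing can gain at most a constant over the policy (11) at almost every system.

The results have three limitations. The upper bound assumes a regular reference, although the lower bound does not. The remainder is shown to be bounded, but we do not show that it converges. Finally, Lemma 3.1 relies on Gaussian noise, for which excess cost is a log-likelihood ratio. For a smooth noise density, as allowed in [1], we expect the same law for $m=n$ with $\Sigma$ replaced by the inverse Fisher information of the noise. We have not proved this.

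## References

[1] I. Ziemann and H. Sandberg, "Regret lower bounds for unbiased adaptive control of linear quadratic regulators," *IEEE Control Systems Letters*, vol. 4, 2020.

[2] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Advances in Applied Mathematics*, vol. 7, 1986.

[3] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," in *ICML*, 2020.

[4] I. Ziemann and H. Sandberg, "On uninformative optimal policies in adaptive LQR with unknown B-matrix," in *Learning for Dynamics and Control*, 2021.

[5] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," in *ICML*, 2020.

[6] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," in *AISTATS*, 2022.

[7] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

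[8] T. L. Lai and C. Z. Wei, "Asymptotically efficient self-tuning regulators," *SIAM Journal on Control and Optimization*, vol. 25, 1987.

[9] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, 1995.

[10] R. Singh, A. Mete, A. Kar, and P. R. Kumar, "Finite time logarithmic regret bounds for self-tuning regulation," in *ICML*, 2024.

[11] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[12] T. L. Lai and H. Robbins, "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 56, 1981.

[13] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[14] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, vol. 30, 1984.

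[15] A. Barron and N. Hengartner, "Information theory and superefficiency," *The Annals of Statistics*, vol. 26, 1998.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *The Annals of Statistics*, vol. 10, 1982.

[17] C. Z. Wei, "On predictive least squares principles," *The Annals of Statistics*, vol. 20, 1992.

[18] R. Lozano and X.-H. Zhao, "Adaptive pole placement without excitation probing signals," *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[19] L. Guo and H.-F. Chen, "The Åström-Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers," *IEEE Transactions on Automatic Control*, vol. 36, 1991.

[20] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

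[21] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.
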